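# Facial Reduction and Nonredundant Gangster Constraints at Every Order of the Moment Hierarchy for the Minimum Cut Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimum cut problem, **MC**, asks for a partition of the nodes of a graph into $k$ sets of prescribed sizes with as few edges as possible between the first $k-1$ sets. Li, Pong, Sun and Wolkowicz showed that facial reduction, **FR**, turns its basic semidefinite programming, **SDP**, relaxation into a problem with one explicit *gangster constraint*. This constraint is onto, and both the problem and its dual are strictly feasible.

Their relaxation is the first member of a moment hierarchy that ends at the exact value of **MC**. We extend their theorem to every order of this hierarchy and all set sizes. We give an explicit nonredundant gangster set that, after **FR**, implies every valid polynomial equation of the relevant degree. We also make the regularity quantitative: at each fixed order a global Lipschitz error bound holds, with a constant polynomial in the number of nodes, uniformly in the number and sizes of the sets.

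With additional $0,1$ valued coordinates in the lifting, the moment structure itself follows from gangster constraints. This gives a regular standard form **SDP** at every order, whose nonredundant gangster set is selected by Gaussian elimination. Finally, we give $n$-node instances where the doubly nonnegative, **DNN**, bound is zero while order two gives the exact value $(n-3)^2/36$.

**Key Words:** Semidefinite relaxation, moment hierarchy, min-cut, graph partitioning, facial reduction, gangster constraint, error bound.

**AMS Subject Classification:** 05C70, 05E10, 90C22, 90C23, 90C27

## 1 Introduction

We study regular formulations for higher order relaxations of the min-cut problem, **MC**. The data are a graph on $n$ nodes and positive integers $m_1,\dots,m_k$, $k\ge3$, with sum $n$. The nodes are to be split into sets of these sizes, and we pay for each edge joining two different sets among the first $k-1$. The case $k=3$ underlies bounds for vertex separators, see e.g., [18].

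The natural semidefinite programming, **SDP**, relaxations of such problems have no strictly feasible point, and their equations are dependent. Facial reduction, **FR**, removes the first defect. It also makes most equations follow from the *gangster constraints*, which set certain entries of the lifted matrix to zero. This was developed for the quadratic assignment problem, **QAP**, in [22], for graph partitioning in [21], and for **MC** in [16].

The sharpest version for **MC** is due to Li, Pong, Sun and Wolkowicz [15, Theorem 2.13]. For all set sizes they give a restricted gangster set that implies the other equations of their relaxation, and they prove Robinson regularity [20] and dual strict feasibility. Related work includes the affine hull of the **QAP** polytope [12], splitting methods for doubly nonnegative, **DNN**, relaxations [8], and algorithmic **FR** for binary programs [10, 11]. These results concern liftings of degree two.

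Stronger bounds come from the moment hierarchy of Lasserre [13] and its version modulo the vanishing ideal [7, 14]. There the equations can be eliminated, provided one has a basis of the quotient ring and computes normal forms [14]. Such bases were found by Rhoades [19] for permutation matrices and by Oh and Rhoades [5] for contingency tables. Low degree derivations of valid equations, and bounds on the coefficients of sum of squares certificates, are known for several constraint systems [4, 9, 17]. To our knowledge, no explicit nonredundant gangster set was known beyond degree two.

### 1.1 Main Contributions

We prove the three assertions of [15, Theorem 2.13] at every order $r$ and for every size vector $m$; see Theorem 2.11. The case $m=(1,\dots,1)$ gives the constraints of the **QAP**. Our restricted gangster set is defined by a combinatorial rule, and its monomials form a basis for all valid equations of degree at most $2r$ that remain after **FR**. The theorem also gives an error bound with constant $n^{C(r)}$.

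For $r\ge2$ the semidefinite matrix in that theorem has a moment structure. Theorem 3.2 replaces this structure by further gangster constraints. The result has exactly the form used in [15]: one unstructured matrix $R\succeq0$, and prescribed entries of $\widehat VR\widehat V^T$. It has a Slater point with smallest eigenvalue at least $n^{-r}$.

The hierarchy itself is not new. A monomial basis for the functions on partition matrices, the dimensions $N_d$ below, and generators of the graded vanishing ideal follow from [5, Theorem 5.17]. We also borrow from [5] the use of zigzags and of polarization. Our main step is to compare two monomial bases on a larger point set, where one entry of the partition matrix may be negative. This isolates an independent family of gangster constraints. We need explicit rewriting relations with positive coefficients, whereas the relations in [5] are obtained indirectly. We construct ours from Padé approximants of the exponential.

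#### 1.1.1 Outline

Section 2 contains the restricted gangster set and the main theorem. The standard form is derived in Section 3. We compare with the **DNN** bound in Section 4 and conclude in Section 5.

### 1.2 Preliminaries

Let $A$ be the adjacency matrix, let $e$ denote a vector of ones, and let $B$ be $ee^T-I_{k-1}$ bordered by a zero last row and column. Set
$$
\mathcal L=\{X=(x_{vj})\in\mathbb R^{n\times k}: Xe=e,\ X^Te=m\},\qquad \mathcal M_m=\mathcal L\cap\{0,1\}^{n\times k}.
$$
Then
$$
\operatorname{cut}(m)=\min\{q(X):X\in\mathcal M_m\},\qquad q(X)=\tfrac12\operatorname{trace}AXBX^T .
$$
A point of $\mathcal L$ is an affine function $X(Z)$ of its leading $(n-1)\times(k-1)$ block $Z$, and $Z$ is free. We let $\Pi_d$ be the space of polynomial functions of degree at most $d$ on $\mathcal L$, i.e., polynomials in $Z$. Their restrictions to $\mathcal M_m$ form the space $\mathcal F_d$.

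An *index* is a matrix $a\in\mathbb Z_+^{n\times k}$. It has row sums $\rho_v(a)$, column sums $\kappa_j(a)$, degree $|a|=\sum a_{vj}$, and monomial $x^a=\prod x_{vj}^{a_{vj}}$. The unit matrices are $E_{vj}$, and $[n]=\{1,\dots,n\}$.

A *partial assignment* is an index $\alpha$ with $\rho(\alpha)\le e$ and $\kappa(\alpha)\le m$. Those of degree at most $r$ form the set $\mathcal P_r$. If the $0,1$ support matrix of $a$ is a partial assignment $\alpha$, then $x^a=x^\alpha$ on $\mathcal M_m$. Otherwise $x^a$ vanishes on $\mathcal M_m$, and we call $a$ a *gangster index*.

Let $\mathbb E$ denote the average over $\mathcal M_m$, and write $(t)_i=t(t-1)\cdots(t-i+1)$. The *barycenter* $\widehat y_a=\mathbb E\,x^a$ is zero at gangster indices. At an index supported on a partial assignment $\alpha$, it is
$$
\widehat y_a=\frac{\prod_j(m_j)_{\kappa_j(\alpha)}}{(n)_{|\alpha|}} .\tag{1.1}
$$
Throughout, $1\le r\le n$, and $\pi_r:=\min_{\alpha\in\mathcal P_r}\widehat y_\alpha\ge n^{-r}$.

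## 2 Moment relaxations of MC

### 2.1 The relaxation of order $r$

We identify a vector $y=(y_a)_{|a|\le2r}$ with the linear functional $x^a\mapsto y_a$. The relaxation of order $r$ is
$$
\begin{array}{rl}
\operatorname{cut}(m)\ge p_r^*:=\min& y(q)\\
\text{s.t.}& y(1)=1\\
& y(h)=0\quad\text{if }\deg h\le2r\text{ and }h=0\text{ on }\mathcal M_m\\
& y(f^2)\ge0\quad\text{if }\deg f\le r .
\end{array}\tag{2.1}
$$
It contains every equation that any polynomial model of **MC** can contribute in degree $2r$.

Let $y$ be feasible. If $f\in\mathcal F_r$ is $0,1$ valued, then $y(f)=y(f^2)\ge0$, and likewise $y(1-f)\ge0$. With the Cauchy–Schwarz inequality this gives
$$
0\le y_a\le1\quad(|a|\le r),\qquad |y_a|\le1\quad(|a|\le2r).\tag{2.2}
$$

### 2.2 Gangster constraints

We first single out the last row and the last column. An index $a$ is *overfull* if $\rho_v(a)>1$ for some $v<n$, or $\kappa_j(a)>m_j$ for some $j<k$. It is *inner* if its last row and last column are zero. Let $\mathcal D$ be the set of inner indices that are not overfull, viewed also as $(n-1)\times(k-1)$ matrices, and put
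$$
\Omega=\{X(Z):Z\in\mathcal D\}\supseteq\mathcal M_m .
$$
Thus $\Omega$ consists of the integer points of $\mathcal L$ that are nonnegative except possibly in position $(n,k)$. Deleting the last row and column is also the idea behind the star transformation in [12].

A *zigzag* is a set of positions that is totally ordered in the componentwise order. We let $\zeta_a(v,j)$ be the largest sum of entries of $a$ along a zigzag in $[v]\times[j]$.

**Definition 2.1.** *An index $a$ is* admissible *if it is not overfull and*
$$
\zeta_a(v,k)\le\sum_{u<v}\big(1-\rho_u(a)\big)\quad\forall v\in[n],\qquad
\zeta_a(n,j)\le\sum_{i<j}\big(m_i-\kappa_i(a)\big)\quad\forall j\in[k].\tag{2.3}
$$
*An admissible index is* basic *if it is a partial assignment. It is* pure *if its last row has exactly one nonzero entry and that entry is at least $2$. The basic indices of degree at most $d$ form the set $\mathcal B_d$.*

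Let $K_{\lambda\mu}$ denote the number of semistandard Young tableaux of shape $\lambda$ and content $\mu$.

**Lemma 2.2.** *There are $|\mathcal M_m|$ basic indices and $|\Omega|$ admissible indices. Moreover,*
$$
|\mathcal B_d|=N_d:=\sum_{\lambda\vdash n,\ \lambda_1\ge n-d}K_{\lambda e}K_{\lambda m}.\tag{2.4}
$$

*Proof.* We use the RSK correspondence [6, Chapters 3–4]. It maps indices $a$ bijectively to pairs $(P,Q)$ of semistandard tableaux of equal shape, with contents $\kappa(a)$ and $\rho(a)$. The first row of $P$ has $\zeta_a(n,j)$ entries at most $j$. The first row of $Q$ has $\zeta_a(v,k)$ entries at most $v$.

Let $a$ be a partial assignment. Put a new weakly increasing row on top of $P$, with $m_i-\kappa_i(a)$ copies of each $i$. Put one on top of $Q$, with $1-\rho_u(a)$ copies of each $u$. Both rows have length $n-|a|$. The conditions (2.3) say exactly that the columns remain strictly increasing. Deleting the top rows reverses the construction.

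Hence basic indices correspond to pairs of equal shape $\lambda$ with contents $m$ and $e$, where $\lambda_1=n-|a|$. This proves (2.4). By RSK again, the total number of such pairs is $|\mathcal M_m|$.

Now add $n$ to the last entries of both $e$ and $m$. The conditions (2.3) do not change. An admissible index has $\rho_n(a),\kappa_k(a)\le\zeta_a(n,k)\le n-1$, so it respects the enlarged margins. By the same argument, admissible indices are as numerous as nonnegative integer matrices with the enlarged margins. Taking the leading block maps these matrices bijectively onto $\mathcal D$. □

The monomial of a pure index need not vanish on $\mathcal M_m$. We repair this by moving one unit in its last row. Let $a$ be pure, with $a_{nj}=t\ge2$. For $i\le j$ put
$$
a^{(i)}=a-E_{nj}+E_{ni},\qquad z_i=\zeta_a(n-1,i),\qquad G_i=\sum_{h<i}\big(m_h-\kappa_h(a)\big).
$$

**Lemma 2.3.** *There is an $i<j$ such that*
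$$
\kappa_i(a)<m_i,\quad\text{and}\quad z_i=G_i\ \text{ or }\ z_i+t=G_j .\tag{2.5}
$$
*If $i$ is the largest such number and $i<h<j$, then $a^{(h)}$ is overfull or admissible.*

*Proof.* Admissibility gives $z_l\le G_l$ for $l<j$, and $z_j+t\le G_j$. Since $G_1=0$, we have $j\ge2$ and $z_1=G_1$. Let $i_0$ be the largest $l<j$ with $z_l=G_l$. If $\kappa_{i_0}(a)=m_{i_0}$, then $G_{i_0+1}=z_{i_0}\le z_{i_0+1}$. This contradicts either the choice of $i_0$ or $z_j+t\le G_j$. So $i_0$ satisfies (2.5), and $i\ge i_0$.

Let $i<h<j$, and suppose that $b=a^{(h)}$ is not overfull. Then $\kappa_h(a)<m_h$, and therefore
$$
z_l<G_l\ \ (h\le l<j),\qquad z_h+t<G_j,\qquad G_h\le G_l-1\ \ (h<l\le j).\tag{2.6}
$$
A zigzag through $(n,h)$ remains a zigzag when $(n,j)$ is added, and it then has equal sums in $a$ and $b$. Thus $\zeta_b(n,l)\le\zeta_a(n,l)$ for $l\ge j$. It follows that $b$ inherits the row conditions in (2.3), and the column conditions for $l<h$ and $l>j$. The remaining conditions read
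$$
\begin{gathered}
z_h+1\le G_h,\qquad \max\{z_l,z_h+1\}\le G_l-1\quad(h<l<j),\\
\max\{z_j,z_h+1\}+t-1\le G_j-1 .
\end{gathered}
$$
They follow from (2.6) and $z_j+t\le G_j$. □

**Definition 2.4** (Restricted gangster set)**.**

1. *Let $a$ be inner and overfull. Put $a^\flat=a$ if $a$ is a $0,1$ matrix or has two nonzero entries in one row. Otherwise put $a^\flat=a-E_{vj}+E_{vk}$, where $a_{vj}$ is the topmost entry that is at least $2$.*
2. *Let $a$ be admissible. If $a$ is pure, put $a^\sharp=a^{(i)}$, with $i<j$ the largest number satisfying (2.5). Otherwise put $a^\sharp=a$.*

*The restricted gangster set of degree $d$ is*
$$
J_d=\{a^\flat: a\text{ inner and overfull},\ |a|\le d\}\ \cup\ \{a^\sharp: a\text{ admissible and not basic},\ |a|\le d\}.
$$

Every member of $J_d$ is a gangster index. Indeed, it has two nonzero entries in one row, or it is a $0,1$ matrix with more than $m_j$ ones in some column $j$.

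**Example 2.5.** Let $m=(1,1,1)$. The basic indices are $0$, $E_{22}$, $E_{23}$, $E_{32}$, $E_{33}$ and $E_{23}+E_{32}$. The only other admissible index is $2E_{33}$. The set $J_2$ gives the nine monomials
$$
x_{vi}x_{vj}\ \ (v\le2,\ i<j),\qquad x_{11}x_{21},\qquad x_{12}x_{22},\qquad x_{32}x_{33}.
$$
This agrees with $\dim\Pi_2-N_2=15-6$.

### 2.3 Facial reduction

#### 2.3.1 The gangster set $J_d$

Let $\mathcal I$ be the homogeneous ideal generated by all row sums $\sum_jx_{vj}$, all column sums $\sum_vx_{vj}$, and all overfull monomials. If $a$ is overfull, then $\prod(x_{vj})_{a_{vj}}$ vanishes on $\Omega$, since some entry in the offending row or column satisfies $0\le x_{vj}<a_{vj}$. Row and column sums are constant on $\Omega$. Therefore
$$
\text{each form of degree $d$ in $\mathcal I$ agrees on $\Omega$ with a polynomial of degree less than $d$.}\tag{2.7}
$$

Let $a[v,j]$ be the sum of the entries of $a$ in $[v]\times[j]$. For indices of equal degree, write $b\trianglelefteq a$ if $b[v,j]\le a[v,j]$ for all $v,j$.

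**Lemma 2.6.** *Suppose that $a$ is not overfull. Let $c\le a$ be an index supported on a zigzag in $[n]\times[l]$, with $|c|>\sum_{i<l}(m_i-\kappa_i(a))$. Then $\mathcal I$ contains a form*
$$
\sum_{c'}\gamma_{c'}\,x^{a-c+c'},\qquad\text{with all }\gamma_{c'}>0,\tag{2.8}
$$
*where $c'$ runs over all indices with $\rho(c')=\rho(c)$ and $\kappa_i(c')\le\kappa_i(c)$ for $i<l$. Every term satisfies $a-c+c'\trianglelefteq a$. The same holds with the roles of rows and columns interchanged.*

*Proof.* For $i<l$ put $p_i=\kappa_i(c)$ and $g_i=m_i-\kappa_i(a)\ge0$. We use the classical Padé polynomials of the exponential,
$$
P_i(t)=\int_0^\infty u^{g_i}(u+t)^{p_i}\exp(-u)\,du,\qquad Q_i(t)=\int_0^\infty(u-t)^{g_i}u^{p_i}\exp(-u)\,du .
$$
They have degrees $p_i$ and $g_i$, and all $p_i+1$ coefficients of $P_i$ are positive. A shift of the integration variable gives
$$
\exp(t)Q_i(t)-P_i(t)=\exp(t)\int_0^t(u-t)^{g_i}u^{p_i}\exp(-u)\,du=O(t^{p_i+g_i+1}).
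$$
Work with power series in $t_1,\dots,t_l$, modulo $t_1+\dots+t_l$ and the powers $t_i^{p_i+g_i+1}$, $i<l$. Then
$$
\exp(t_l)\prod_{i<l}P_i(t_i)\equiv\exp(t_1+\dots+t_l)\prod_{i<l}Q_i(t_i)\equiv\prod_{i<l}Q_i(t_i).
$$
The right side has degree less than $|c|$. So the homogeneous part $\varphi$ of degree $|c|$ on the left satisfies
$$
\varphi=\varphi_0\,(t_1+\dots+t_l)+\sum_{i<l}\varphi_i\,t_i^{p_i+g_i+1}\tag{2.9}
$$
for some forms $\varphi_0,\dots,\varphi_{l-1}$. A monomial $t^\nu$ of degree $|c|$ has a positive coefficient in $\varphi$ if $\nu_i\le p_i$ for all $i<l$. Otherwise its coefficient is zero.

With new variables $s_1,\dots,s_n$, substitute
$$
t_i=\sum_vs_vx_{vi}\quad(i<l),\qquad t_l=\sum_vs_v\sum_{j\ge l}x_{vj}.
$$
Take the coefficient of $s^{\rho(c)}$ in (2.9) and multiply by $x^{a-c}$. The left side becomes a form (2.8). The first term on the right lies in the ideal of the row sums. Every monomial from the term with $\varphi_i$, $i\geq1$, has degree at least $(\kappa_i(a)-p_i)+(p_i+g_i+1)=m_i+1$ in column $i$, so it is overfull. Hence the form lies in $\mathcal I$.

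Finally, the positions of a zigzag in the first $v$ rows form an initial segment of it, and so do those in the first $j$ columns. Thus
$$
c'[v,j]\le\min\{c'[v,k],c'[n,j]\}\le\min\{c[v,k],c[n,j]\}=c[v,j].
$$
The proof for rows is the same, with the bounds $1$ in place of $m_i$. □

Put $\Phi(a)=\sum_{v<n}\sum_ja[v,j]$. For indices of equal degree, write $b\prec a$ in either of two cases:

- $\Phi(b)<\Phi(a)$;
- $\Phi(b)=\Phi(a)$, and $(b_{nk},\dots,b_{n1})$ is lexicographically larger than $(a_{nk},\dots,a_{n1})$.

This is a strict partial order. If $b\trianglelefteq a$ and $b\ne a$, then $b\prec a$. The first case applies when the first $n-1$ rows differ, and the second applies when they agree.

We call an index *terminal* if it is overfull, or admissible and not pure.

**Lemma 2.7.** *If $a$ is not terminal, then $x^a$ is congruent modulo $\mathcal I$ to a linear combination of monomials $x^b$ with $b\prec a$, terminal monomials of degree $|a|$, and, when $a$ is pure, $x^{a^\sharp}$.*

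*Proof.* Suppose first that $a$ is not admissible. Then a condition in (2.3) fails. Let $c$ be the restriction of $a$ to a zigzag that shows this, and apply Lemma 2.6. The term $c'=c$ is a positive multiple of $x^a$, and the other terms precede $a$.

Now let $a$ be pure, with $a^\sharp=a^{(i)}$ and the notation of Lemma 2.3. The index $a^\sharp$ is not overfull. Let $c^\circ$ be the restriction of $a$ to a zigzag in $[n-1]\times[i]$ with sum $z_i$. Apply Lemma 2.6 to $a^\sharp$ with the following data.

- If $z_i=G_i$, take $l=i$ and $c=c^\circ+E_{ni}$. Then $|c|=G_i+1$ exceeds the required bound $G_i$.
- Otherwise $z_i+t=G_j$. Take $l=j$ and $c=c^\circ+E_{ni}+(t-1)E_{nj}$. Then $|c|=G_j$ exceeds the required bound $G_j-1$.

In both cases $c'=c-E_{ni}+E_{nj}$ occurs in (2.8), so $x^a$ has a positive coefficient.

Let $x^b$ be any term, so that $b\trianglelefteq a^\sharp$. If $b$ and $a$ differ in the first $n-1$ rows, then $b\prec a$. If they agree there and the last row of $b$ has a nonzero entry beyond column $j$, then again $b\prec a$. In the remaining case, $b\trianglelefteq a^\sharp$ forces $b=a^{(h)}$ with $i\le h\le j$. The two ends of this range are $a^\sharp$ and $a$. The indices in between are not pure, so they are terminal by Lemma 2.3. We now solve (2.8) for $x^a$. □

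**Theorem 2.8.** *For every $d\ge0$, the monomials indexed by $\mathcal B_d\cup J_d$ form a basis of $\Pi_d$. Those indexed by $J_d$ form a basis of $\{h\in\Pi_d:h=0\text{ on }\mathcal M_m\}$, and those indexed by $\mathcal B_d$ give a basis of $\mathcal F_d$. In particular,*
$$
|J_d|=\binom{(n-1)(k-1)+d}{d}-N_d .
$$

*Proof.* The inner monomials of degree at most $d$ form a basis of $\Pi_d$. If $a^\flat=a-E_{vj}+E_{vk}$, then on $\mathcal L$ we have
$$
x^a=x^{a-E_{vj}}-x^{a^\flat}-\sum_{i<k,\ i\ne j}x^{a-E_{vj}+E_{vi}} .\tag{2.10}
$$
The indices in the last sum are inner and have two nonzero entries in row $v$, so $\flat$ fixes them. By induction on the degree, replacing each overfull inner $a$ by $a^\flat$ gives a spanning family of the same size. It is therefore again a basis.

All the $x^{a^\flat}$ vanish on $\Omega$. For $a,Z\in\mathcal D$, the value of $x^a$ at $X(Z)$ is $1$ if $a\le Z$, and $0$ otherwise. This array is triangular, so the $x^a$, $a\in\mathcal D$, are independent on $\Omega$. Hence the $x^{a^\flat}$ with $|a|\le d$ form a basis for the kernel of the restriction of $\Pi_d$ to $\Omega$.

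Next, Lemma 2.7 and induction along $\prec$ show that every form of degree $d$ is congruent modulo $\mathcal I$ to a combination of the $x^{a^\sharp}$, with $a$ admissible of degree $d$. By (2.7) and induction on $d$, the $x^{a^\sharp}$ with $|a|\le d$ span the restriction of $\Pi_d$ to $\Omega$.

Every function on $\Omega$ is a polynomial, and the whole family $(x^{a^\sharp})$ has $|\Omega|$ members by Lemma 2.2. So this family is independent on $\Omega$. We now have bases for the kernel and the image of the restriction map. Since $a^\sharp=a$ for basic $a$, the first assertion follows.

The monomials indexed by $J_d$ vanish on $\mathcal M_m$. Thus those indexed by $\mathcal B_d$ span $\mathcal F_d$, for every $d$. There are only $|\mathcal M_m|$ basic indices in all, so their monomials are independent on $\mathcal M_m$. This gives the remaining assertions. □

#### 2.3.2 Two estimates

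The *norm* of a polynomial, or of an expansion, is the sum of the absolute values of its coefficients.

**Lemma 2.9.** *For each $d$ there is a constant $C_0(d)$ such that every monomial of degree at most $d$ has an expansion of norm at most $n^{C_0(d)}$ in the basis of Theorem 2.8.*

*Proof.* Call a quantity *moderate* if it is at most $n^C$, with $C$ depending only on $d$. Recall that $3\le k\le n$ and $m_j\le n$.

Consider one use of Lemma 2.6 in degree at most $d$. We have
$$
l-1-d\le\sum_{i<l}g_i<|c|\le d,
$$
so $l\le2d$. Hence the data $l,|c|,p_i,g_i$ range over a finite set depending only on $d$. Fix one identity (2.9) for each choice. After the substitution, the form (2.8) has moderate norm, and so do the multipliers that express it in the generators of $\mathcal I$. Each $\gamma_{c'}$ is a positive integer multiple of a nonzero coefficient of $\varphi$, so $1/\gamma_{c'}$ is moderate. The same is true in the row version. Thus one rewriting step in Lemma 2.7 has moderate coefficients and multipliers.

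We now bound the number of successive steps. The column version of Lemma 2.6 preserves row sums and removes units only from the first $2d$ columns. The row version behaves symmetrically. Passing from $a$ to $a^\sharp$ empties no row or column, because $t\ge2$. So a nonzero row or column with number greater than $2d$ stays nonzero in every later step.

A sequence $a_0\succ a_1\succ\cdots$ of successive rewritings is therefore supported in at most $3d$ rows and $3d$ columns. Its members are distinct and have equal degree, so its length is at most $(3d)^{2d}$.

Consequently each monomial is a combination of the $x^{a^\sharp}$ of moderate norm, plus a form in $\mathcal I$ with moderate multipliers. The proof of (2.7) replaces that form on $\Omega$ by a polynomial of lower degree and moderate norm. After at most $d$ repetitions we are left with a remainder of moderate norm that vanishes on $\Omega$. Substituting $X=X(Z)$ keeps its norm moderate. At most $d$ rounds of (2.10) then expand it in the $x^{a^\flat}$. □

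**Lemma 2.10.** *For all $f\in\mathcal F_r$, we have $\sum_{\alpha\in\mathcal P_r}(\mathbb E\,fx^\alpha)^2\ge\pi_r\,\mathbb E f^2$.*

*Proof.* For $T\subseteq[n]$ with $|T|=r$, let $\Lambda_T$ be the orthogonal projection onto the functions on $\mathcal M_m$ that depend only on the rows in $T$. The $x^\alpha$, with $\alpha$ a partial assignment whose nonzero rows are exactly $T$, form an orthogonal basis of its range. With $\Lambda=\sum_T\Lambda_T$, we get
$$
\mathbb E\,(f\Lambda f)=\sum_{\alpha\in\mathcal P_r,\ |\alpha|=r}\frac{(\mathbb E\,fx^\alpha)^2}{\widehat y_\alpha}.
$$
The range of $\Lambda$ is $\mathcal F_r$. It suffices to show that its nonzero eigenvalues are at least $1$.

The projection $\Lambda_T$ averages over the row permutations that fix $T$ pointwise. Hence $\Lambda$ is central in the group algebra of the symmetric group. By the branching rule [6, Chapter 7], the trace of $\Lambda_T$ on the irreducible module of shape $\lambda$ is the number $g_\lambda$ of standard tableaux with $1,\dots,n-r$ in the first row. So $\Lambda$ acts on this module as the scalar $\binom nrg_\lambda/K_{\lambda e}$.

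Suppose $g_\lambda>0$, i.e., $\lambda_1\ge n-r$. A standard tableau of shape $\lambda$ is determined by the set of the first $n-r$ entries of its first row, together with the relative order of the other entries. Thus $K_{\lambda e}\le\binom nrg_\lambda$. □

#### 2.3.3 Facially reduced relaxation

Let $R$ be a vector indexed by the monomials in $Z$ of degree at most $2r$, i.e., a linear functional on $\Pi_{2r}$. Define
$$
(\mathcal VR)_a=R\big(X(Z)^a\big)\quad(|a|\le2r),\qquad H(y)=(y_{a+b})_{a,b\in\mathcal B_r}\in\mathbb S^{N_r}.
$$
The substitution $y=\mathcal VR$ is the analogue of $Y=VRV^T$. Put $\widehat J=J_{2r}\cup\{0\}$. Let $\mathcal G_{\widehat J}(y)=(y_a)_{a\in\widehat J}$, and let $e_0$ be the unit vector for the index $0$.

For the dual we need the vectors $\chi=(x^\alpha)_{\alpha\in\mathcal P_r}$ and $\omega=(x^b)_{b\in\mathcal B_r}$. By Theorem 2.8 there is a unique matrix $W$ with $\chi=W\omega$ on $\mathcal M_m$. It has full column rank because $\mathcal B_r\subseteq\mathcal P_r$. Let $L$ be $\frac12B\otimes A$ bordered by zeros, so that $q=\chi^TL\chi$.

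**Theorem 2.11.** *For every size vector $m$ and every order $1\le r\le n$, we have the following.*

1. *The map $\mathcal V$ is a bijection from the feasible set of*
$$
\begin{array}{rl}
p_r^*=\min& R(q)\\
\text{s.t.}&\mathcal G_{\widehat J}(\mathcal VR)=\mathcal G_{\widehat J}(e_0)\\
&H(\mathcal VR)\succeq0
\end{array}\tag{2.11}
$$
*onto the feasible set of (2.1), and it preserves the objective.*

2. *The barycenter (1.1) satisfies $H(\widehat y)\succ0$, and the map $\mathcal G_{\widehat J}\mathcal V$ is onto. Thus Robinson regularity holds for (2.11). Deleting any index from $J_{2r}$ enlarges the feasible set.*

3. *The dual of (2.11) is*
$$
\max\Big\{w_0:\ q-\sum_{a\in\widehat J}w_ax^a=\omega^TS\omega\ \text{ on }\mathcal L,\quad S\succeq0\Big\}.\tag{2.12}
$$
*For each $\beta>\|L\|_2$, it has a strictly feasible point with $S=W^T(L+\beta I)W$.*

4. *There is a constant $C(r)$, depending only on $r$, with the following property. If $\varepsilon\ge0$ and $y=\mathcal VR$ satisfies*
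$$
\|\mathcal G_{\widehat J}(y-e_0)\|_\infty\le\varepsilon,\qquad H(y)\succeq-\varepsilon I,
$$
*then (2.1) has a feasible point $y'$ with $\|y-y'\|_\infty\le n^{C(r)}\varepsilon$.*

*Proof.* Item 1: The map $\mathcal V$ is injective, and its range consists of the functionals that annihilate the polynomials vanishing on $\mathcal L$. So every feasible point of (2.1) comes from a feasible point of (2.11).

Conversely, let $R$ be feasible for (2.11) and put $y=\mathcal VR$. By Theorem 2.8, $y(h)=0$ for every $h$ of degree at most $2r$ that vanishes on $\mathcal M_m$. If $\deg f\le r$, then $f=u^T\omega$ on $\mathcal M_m$ for some vector $u$. Hence $y(f^2)=y((u^T\omega)^2)=u^TH(y)u\ge0$.

Item 2: The barycenter is feasible for (2.1). For $u\ne0$, Theorem 2.8 gives $u^TH(\widehat y)u=\mathbb E(u^T\omega)^2>0$. By the same theorem, the numbers $(\mathcal VR)_a$, $a\in\mathcal B_{2r}\cup J_{2r}$, are linear coordinates for $R$. Since $0\in\mathcal B_{2r}$, the map $\mathcal G_{\widehat J}\mathcal V$ is onto. Starting at the barycenter, a small change in one coordinate from $J_{2r}$ keeps $H$ positive definite and violates only that constraint.

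Item 3: The Lagrangian is
$$
w_0+R\Big(q-\sum_{a\in\widehat J}w_ax^a-\omega^TS\omega\Big),
$$
which gives (2.12). The stated $S$ is positive definite. On $\mathcal M_m$ we have $\chi^T\chi=\tau:=\sum_{i\le r}\binom ni$. Therefore $q+\beta\tau-\omega^TS\omega$ vanishes on $\mathcal M_m$. By Theorem 2.8 it equals $\sum_{a\in J_{2r}}w_ax^a$ on $\mathcal L$, for some $w$. Take $w_0=-\beta\tau$.

Item 4: Let $K=n^{C_0(2r)}$ be the bound in Lemma 2.9. Let $\mu>0$ be the smallest eigenvalue of $H(\widehat y)$, with unit eigenvector $u$. For $f=u^T\omega$ we have $\mathbb Ef^2=\mu$ and $\mathbb E(f\chi)=\mu Wu$. Lemmas 2.10 and 2.9 give
$$
\mu\ge\frac{\pi_r}{\|W\|_2^2}\ge\frac1{n^r|\mathcal P_r|K^2}.\tag{2.13}
$$
Let $y''$ be the point in the range of $\mathcal V$ that agrees with $e_0$ on $\widehat J$ and with $y$ on $\mathcal B_{2r}\setminus\{0\}$. Then $\|y-y''\|_\infty\le K\varepsilon$. Hence $H(y'')\succeq-\delta I$, where $\delta=(1+N_rK)\varepsilon$. By Item 1, the point
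$$
y'=\frac{\mu y''+\delta\widehat y}{\mu+\delta}
$$
is feasible for (2.1). Since $y'-y''=(\delta/\mu)(\widehat y-y')$, the bounds (2.2) give
$$
\|y-y'\|_\infty\le K\varepsilon+2\delta/\mu .
$$
The claim follows from (2.13) and $N_r\le|\mathcal P_r|\le(n^2+1)^r$. □

Let $p^*_{\mathbf{SDP}}$ and $p^*_{\mathbf{DNN}}$ denote the two bounds in [15]. The second is obtained from the first by requiring all entries of the lifted matrix to lie in $[0,1]$.

**Corollary 2.12.** *For $r=1$, problem (2.11) is equivalent to the relaxation in [15, Theorem 2.13]. Moreover,*
$$
p^*_{\mathbf{SDP}}=p_1^*\le p^*_{\mathbf{DNN}}\le p_2^*\le p_3^*\le\cdots,
$$
*and $p_r^*=\operatorname{cut}(m)$ whenever $r\ge n-\max_jm_j$.*

*Proof.* By [15, Theorem 2.11], a feasible point of that relaxation is a normalized functional on $\Pi_2$ that is nonnegative on squares and vanishes at all gangster indices of degree two. The converse is clear. By Theorem 2.8 above, these are the feasible points of (2.1) for $r=1$. The inequalities follow by truncating $y$ and using (2.2).

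Equal entries of a semistandard tableau lie in different columns. So $K_{\lambda m}>0$ implies $\lambda_1\ge\max_jm_j$. For $r\ge n-\max_jm_j$, Lemma 2.2 then shows that $\mathcal F_r$ contains all functions on $\mathcal M_m$. A feasible $y$ is nonnegative on the indicator of each point, so it is a probability measure on $\mathcal M_m$. □

## 3 A standard form SDP at every order

For $r\ge2$, the entries of $H(\mathcal VR)$ can be tied together by linear identities. We now derive these identities from gangster constraints as well.

### 3.1 Additional coordinates

Take any $\sigma,\sigma'$ of the form $2x_{vj}-1$, and any $\theta,\theta'$ of the form $2x^\alpha-1$ with $\alpha\in\mathcal P_{r-1}$. Put
$$
F=\tfrac12\big(\sigma\theta+\sigma\theta'+\sigma'\theta-\sigma'\theta'\big)\in\mathcal F_r .\tag{3.1}
$$
This equals $\sigma\theta$ where $\sigma=\sigma'$, and $\sigma\theta'$ elsewhere. So it takes only the values $\pm1$. It is the expression in the CHSH inequality [3]; for four independent signs it is also the degree two Boolean function used in [2]. Semidefinite programs built on the orthogonality of exclusive events are studied in [1].

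Let $\mathcal E_r$ be the list of $0,1$ valued functions consisting of all $x^\alpha$, $\alpha\in\mathcal P_r$, and both functions $(1\pm F)/2$ for each choice in (3.1). Repetitions are allowed, and $x^0=1$ has position $0$. Let $\Gamma$ consist of

- the pairs $(x^\alpha,x^{\alpha'})$ for which $\alpha+\alpha'$ is a gangster index;
- the pairs $\big((1+F)/2,(1-F)/2\big)$.

Each pair has product zero on $\mathcal M_m$. Both lists have length $n^{O(r)}$.

**Lemma 3.1.** *A symmetric bilinear form $\langle\cdot,\cdot\rangle$ on $\mathcal F_r$ vanishes on all pairs in $\Gamma$ if and only if $\langle f,g\rangle=y(fg)$ for some linear functional $y$ on $\mathcal F_{2r}$. This functional is unique.*

*Proof.* Sufficiency is clear. Uniqueness holds because the products $fg$ span $\mathcal F_{2r}$. So assume that the form vanishes on $\Gamma$.

Let $f,g\in\mathcal F_{r-1}$. The pairs of the first kind give $\langle x_{vj}f,x_{vi}g\rangle=0$ for $i\ne j$. Since $\sum_ix_{vi}=1$, we obtain
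$$
\langle x_{vj}f,g\rangle=\langle x_{vj}f,x_{vj}g\rangle=\langle f,x_{vj}g\rangle .\tag{3.2}
$$
In particular, $\langle\sigma f,\sigma g\rangle=\langle f,g\rangle$.

Let $p,p'\in\mathcal F_1$ and $\alpha\in\mathcal P_{r-1}$. Removing one variable at a time with (3.2) gives
$$
\langle px^\alpha,p'x^\alpha\rangle=\langle px^\alpha,p'\rangle=\langle p,p'x^\alpha\rangle .
$$
Hence $\langle p\theta,p'\theta\rangle=\langle p,p'\rangle$. We expand (3.1) with these rules. The terms $\pm\langle\theta,\theta'\rangle$ and $\pm\langle\sigma,\sigma'\rangle$ cancel, and
$$
\langle F,F\rangle=\langle1,1\rangle+\tfrac12\big(\langle\sigma'\theta,\sigma\theta'\rangle-\langle\sigma\theta,\sigma'\theta'\rangle\big).
$$
The pairs of the second kind give $\langle F,F\rangle=\langle1,1\rangle$, so the difference in parentheses is zero. The functions $\theta$ span $\mathcal F_{r-1}$, and the functions $\sigma$ together with $1$ span $\mathcal F_1$. With (3.2), we conclude that
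$$
\langle pf,p'g\rangle=\langle p'f,pg\rangle\qquad\forall p,p'\in\mathcal F_1,\ \forall f,g\in\mathcal F_{r-1}.
$$

It follows that the multilinear form $\langle p_1\cdots p_r,\ p_{r+1}\cdots p_{2r}\rangle$ on $\Pi_1$ is symmetric in all $2r$ arguments. Since $\Pi_{2r}$ is the $2r$-th symmetric power of $\Pi_1$, this form equals $R(p_1\cdots p_{2r})$ for a functional $R$ on $\Pi_{2r}$.

For $a\in J_{2r}$, split $x^a$ into two monomials of degree at most $r$. On $\mathcal M_m$, either one of them is zero or they agree with a pair of the first kind. Thus $R(x^a)=0$. By Theorem 2.8, $R$ defines the required functional on $\mathcal F_{2r}$. □

### 3.2 The reduced SDP

Let $\psi$ be the vector of the functions in $\mathcal E_r$, and write $\psi=U\omega$ on $\mathcal M_m$. The matrix $U=\mathbb E(\psi\omega^T)H(\widehat y)^{-1}$ can be computed from (1.1), and it has rank $N_r$. Let the columns of $\widehat V$ be an orthonormal basis of its range.

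By Gaussian elimination, choose a maximal subset $\Gamma^*\subseteq\Gamma$ for which the functionals $R\mapsto(\widehat VR\widehat V^T)_{fg}$ on $\mathbb S^{N_r}$ are independent. Put $\widehat\Gamma=\Gamma^*\cup\{00\}$, and border $L$ with further zeros.

**Theorem 3.2.** *For every size vector $m$ and every order $1\le r\le n$, we have the following.*

1. *Problem (2.1) is equivalent to*
$$
\begin{array}{rl}
p_r^*=\min&\operatorname{trace}(\widehat V^TL\widehat V)R\\
\text{s.t.}&\mathcal G_{\widehat\Gamma}(\widehat VR\widehat V^T)=\mathcal G_{\widehat\Gamma}(e_0e_0^T)\\
&R\in\mathbb S^{N_r}_+ .
\end{array}\tag{3.3}
$$
*The constraint map is onto, and $|\Gamma^*|=\binom{N_r+1}2-N_{2r}$.*

2. *The matrix $\widehat R=\widehat V^T\mathbb E(\psi\psi^T)\widehat V$ is feasible, and $\widehat R\succeq\pi_rI\succeq n^{-r}I$.*

3. *The trace of $R$ is constant on the feasible set, and the dual of (3.3) is strictly feasible.*

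*Proof.* Item 1: The matrices $Y=\widehat VR\widehat V^T$, $R\in\mathbb S^{N_r}$, are exactly the arrays $(\langle f,g\rangle)_{f,g\in\mathcal E_r}$ of symmetric bilinear forms on $\mathcal F_r$. The form is positive semidefinite if and only if $R$ is. By maximality, $Y$ vanishes on $\Gamma^*$ if and only if it vanishes on $\Gamma$.

Lemma 3.1 now gives the equivalence. It also shows that the zero constraints define a subspace of dimension $N_{2r}$, which gives $|\Gamma^*|$. The matrix $\widehat Y=\mathbb E(\psi\psi^T)$ lies in this subspace and has $\widehat Y_{00}=1$. So the $00$ constraint is independent of the others.

Item 2: We have $\widehat Y=UH(\widehat y)U^T$, so its range is that of $\widehat V$. Hence $\widehat R$ is feasible, and its eigenvalues are the nonzero eigenvalues of $\widehat Y$. Let $\mu>0$ be one of them, with unit eigenvector $u$, and put $f=u^T\psi$. By Lemma 2.10,
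$$
\mu^2=\|\widehat Yu\|^2\ge\sum_{\alpha\in\mathcal P_r}(\mathbb E\,fx^\alpha)^2\ge\pi_r\,\mathbb Ef^2=\pi_r\mu .
$$

Item 3: The added coordinates come in complementary pairs, so $\psi^T\psi$ is a constant $\tau'$ on $\mathcal M_m$. For every symmetric $R$ satisfying the zero constraints, Lemma 3.1 gives
$$
\operatorname{trace}R=\operatorname{trace}Y=y(\psi^T\psi)=\tau'Y_{00}.
$$
Therefore $I$ lies in the span of the constraint matrices. So $\widehat V^TL\widehat V+\beta I$ is a dual slack matrix, and it is positive definite for $\beta>\|L\|_2$. □

**Remark 3.3.**

1. If all $m_j\ge\delta n\ge2r$, then (1.1) gives $\pi_r\ge(\delta/2)^r$. The bound in Item 2 is then independent of $n$.

2. The pairs of the first kind do not suffice in general. Let $r\ge2$ and $m_1,m_2\ge2r$. Fix a partition with distinct nodes $u_1,\dots,u_{2r}$ in set $1$ and $v_1,\dots,v_{2r}$ in set $2$. Let $X_T$ be obtained by swapping $u_i$ and $v_i$ for all $i\in T$. Put $\Delta f=\sum_{T\subseteq[r]}(-1)^{|T|}f(X_T)$, and define $\Delta'$ likewise from the last $r$ swaps.

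   For $\alpha\in\mathcal P_r$, we can have $\Delta x^\alpha\ne0$ only if $\alpha$ assigns exactly one node from each of the first $r$ swaps, to set $1$ or $2$. So the form $\Delta f\,\Delta'g+\Delta'f\,\Delta g$ vanishes on all pairs of the first kind. Its value at $f=\prod_{i\le r}x_{u_i1}$, $g=\prod_{i>r}x_{u_i1}$ is $1$. The value becomes $0$ when $f$ and $g$ exchange one factor, so it is not a function of $fg$.

## 4 Comparison with the DNN bound

We show that the step from the **DNN** relaxation to order two can close a gap of order $n^2$. The mechanism is the triangle inequality. Cutting planes of this type are added explicitly in [18].

**Proposition 4.1.** *Let $s\ge3$ be odd and $n=3s$. Let the graph consist of three disjoint cliques $C_1,C_2,C_3$ of size $s$, and let $m=\big(\frac{n-1}2,\frac{n-1}2,1\big)$. Then*
$$
p^*_{\mathbf{DNN}}=0,\qquad p_2^*=\operatorname{cut}(m)=\frac{(s-1)^2}4=\frac{(n-3)^2}{36}.
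$$

*Proof.* Use the coordinates $\xi_v=x_{v1}-x_{v2}$ and $\eta_v=x_{v3}$. Then $\mathcal L$ is described by $\sum\xi_v=0$ and $\sum\eta_v=1$.

Put $t=1-2/n$ and $h=t/2+1/(2sn)\le t$. Let $\Xi\in\mathbb S^n$ have diagonal entries $1-1/n$, off-diagonal entries $t$ within cliques, and entries $-h$ between cliques. Then $\Xi e=0$, and the eigenvalues of $\Xi$ are $0$, $1/n$ and $3sh$. Define
$$
y(1)=1,\quad y(\eta_v)=\tfrac1n,\quad y(\eta_u\eta_v)=\tfrac{\delta_{uv}}n,\quad y(\xi_u)=y(\xi_u\eta_v)=0,\quad y(\xi_u\xi_v)=\Xi_{uv}.
$$
This Gram matrix is positive semidefinite, with $\sum\xi_v$ and $\sum\eta_v-1$ in its kernel. So $y$ is a functional on $\Pi_2$ that is nonnegative on squares. It vanishes at all gangster indices of degree two. For $u\ne v$ and $i\in\{1,2\}$,
$$
y(x_{u1}x_{v2})=\frac{t-\Xi_{uv}}4,\qquad y(x_{ui}x_{vi})=\frac{t+\Xi_{uv}}4,\qquad y(x_{ui}x_{v3})=\frac1{2n}.
$$
Thus $y$ is feasible for the **DNN** relaxation and $y(q)=0$. Since $q$ has nonnegative coefficients, $p^*_{\mathbf{DNN}}=0$.

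Write $\xi(C)=\sum_{v\in C}\xi_v$. On $\mathcal M_m$ we have $4q=2s^2+(s-1)^2-\sum_i\xi(C_i)^2$ and $\sum_i\xi(C_i)=0$. Hence
$$
q=\frac{(s-1)^2}4+\frac1{2s}\sum_{(u,v,w)\in C_1\times C_2\times C_3}\big(1+\xi_u\xi_v+\xi_u\xi_w+\xi_v\xi_w\big).
$$
Each $\xi_v$ is the mean of the two signs $2x_{v1}-1$ and $1-2x_{v2}$. So each summand is a mean of eight quadratics with values in $\{0,4\}$. Such a quadratic equals one quarter of its square, and therefore $p_2^*\ge(s-1)^2/4$.

Equality is attained by putting $C_1$ in the first set, $C_2$ in the second, and one node of $C_3$ in the third, with the rest of $C_3$ split evenly. □

## 5 Conclusion

We have shown that **FR** and gangster constraints give a regular formulation of the moment relaxation of **MC** at every order, for all set sizes. The restricted gangster set is explicit and contains no redundant index. At each fixed order it satisfies an error bound with a polynomial constant. We made no attempt to optimize the exponent $C(r)$.

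The standard form (3.3) has the coupling $Y=\widehat VR\widehat V^T$ and the constant trace that are exploited by the splitting methods in [8, 15]. We have not tested it numerically. Its gangster set is selected by elimination, and we leave open the problem of finding a combinatorial rule for it like the one in Definition 2.4.
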